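\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Tb}{\overline{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Finite/Fixed-Time Stability of Scaled Flows:\\ A Proof by One Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ozaslan and Jovanovi\'c showed that a globally exponentially stable system with a Lipschitz vector field becomes finite/fixed-time stable when the field is scaled by powers of its norm. Their proof relies on a converse Lyapunov theorem, two Lyapunov criteria, and a separate well-posedness result. We show that none of these is needed. The settling time is an integral along the unscaled trajectory, and one substitution bounds it for both scalings. This recovers the settling-time estimates that they derive, with the same constants. Finally, we show that the growth condition in their fixed-time theorem holds automatically, and we correct the printed form of its bound.
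\end{abstract}

\section{Introduction}\label{sec.intro}

When an optimization algorithm is modeled by a differential equation, its speed can be changed without changing its path. Cort\'es~\cite{cor06} showed that the normalized gradient flow reaches the minimizer of a strongly convex function in \emph{finite time}. Normalization by a fractional power of the norm of the gradient retains this property and keeps the vector field continuous~\cite{romben20}. Adding a superlinear term yields convergence in \emph{fixed time}, that is, within a time that does not depend on the initial condition~\cite{garpan21,garbargupben22}.

Ozaslan and Jovanovi\'c~\cite{ozajov24} extended these results to globally exponentially stable systems with a Lipschitz vector field, under a growth condition in the fixed-time case. They obtain a differentiable Lyapunov function from a converse theorem~\cite{had08}, derive a differential inequality for each of the two scalings, and invoke the criteria of Bhat and Bernstein~\cite{bhaber00} and Polyakov~\cite{pol12}. Well-posedness is deduced from Peano's theorem, a continuation argument, and a change of time from~\cite{garbargupben22}. The subsequent analysis in~\cite{gar26} also uses Lyapunov-type criteria, and its results on scaled systems impose conditions on the Jacobian of the vector field. This leaves a natural question:
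\begin{itemize}
\item \textit{Does the result of~\cite{ozajov24}, constants included, follow directly from the decay of the unscaled trajectories?}
\end{itemize}

We show that it does. The change of time, which serves only to prove uniqueness in~\cite{ozajov24}, expresses the settling time as an integral. A one-line inequality bounds this integral for both scalings. Apart from calculus, the proof uses only the Picard--Lindel\"of theorem.

The tools themselves are classical. Changes of time are textbook material~\cite[Sect.~3.1]{per13}. They were applied to normalized flows in~\cite{murswekar19,garbargupben22} and used to compute settling times of scalar systems in~\cite{aldgom19}. Differentiating the tail of an energy integral is a familiar device from converse Lyapunov theory~\cite{had08} and from the Haraux--Komornik integral inequalities~\cite{kom94}. Treating large and small states with different exponents is the idea behind~\cite{pol12}. Our contribution is to apply these tools to a single unscaled trajectory, so that no Lyapunov function has to be shown to be differentiable or coercive and no comparison principle is required.

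Section~\ref{sec.back} fixes the setting, and Section~\ref{sec.main} contains the proof. Section~\ref{sec.app} removes the growth condition, Section~\ref{sec.ex} tests the bounds on a solvable example, and Section~\ref{sec.conc} concludes.

\section{Problem formulation and background}\label{sec.back}

Let $F\colon\R^n\to\R^n$ be globally Lipschitz with modulus $L$ and let $F(0)=0$, so that $\norm{F(x)}\le L\norm{x}$. We compare the original system, which evolves in time $s$,
\begin{equation}\label{eq.dyn}
y' = F(y), \qquad y(0)=x_0,
\end{equation}
with the scaled system, which evolves in time $t$,
\begin{equation}\label{eq.scaled}
\dot x = \sigma(x)F(x), \qquad x(0)=x_0.
\end{equation}
Here $\sigma(x)=0$ if $F(x)=0$, and otherwise
\begin{equation}\label{eq.sigma}
\sigma(x)=\eta_1\norm{F(x)}^{-\lambda_1}+\eta_2\norm{F(x)}^{\lambda_2},
\end{equation}
with $\eta_1>0$, $\eta_2\ge0$, $\lambda_1\in(0,1)$, and $\lambda_2>0$. The two scalings of~\cite{ozajov24} are the cases $\eta_2=0$ and $\eta_2>0$.

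We use the Picard--Lindel\"of theorem in the following form. Solutions are unique, forward and backward in time, while they remain in an open set on which the vector field is locally Lipschitz. If the field is globally Lipschitz, they exist for all times.

\subsection{Exponential stability}

Global exponential stability of~\eqref{eq.dyn} means that, for some $M\ge1$ and $\rho>0$, every solution obeys
\begin{equation}\label{eq.exp}
\norm{y(s)}\le M\rme^{-\rho s}\norm{y(0)},\qquad s\ge0.
\end{equation}
Restarting~\eqref{eq.exp} at time $s$, squaring, and integrating gives
\begin{equation}\label{eq.tail}
\int_s^\infty\norm{y(u)}^2\,\rmd u\le\kappa\norm{y(s)}^2,\qquad s\ge0,
\end{equation}
with $\kappa=M^2/(2\rho)$.

The bounds in~\cite{ozajov24} are expressed through the positive parameters of a continuously differentiable $V$ with
\begin{equation}\label{eq.lyap}
\begin{gathered}
k_1\norm{x}^2\le V(x)\le k_2\norm{x}^2,\\
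\langle\nabla V(x),F(x)\rangle\le-k_3\norm{x}^2.
\end{gathered}
\end{equation}
We do not need such a function. If one is given, integration along~\eqref{eq.dyn} yields
\[
k_3\int_s^\infty\norm{y(u)}^2\,\rmd u\le V(y(s))\le k_2\norm{y(s)}^2,
\]
so~\eqref{eq.tail} also holds with $\kappa=k_2/k_3$. From now on, $\kappa$ is any constant for which all solutions satisfy~\eqref{eq.tail}.

\subsection{Finite- and fixed-time stability}

The settling time $T(x_0)$ is the first time at which the solution of~\eqref{eq.scaled} is at the origin. We call the origin \emph{globally finite-time stable} if it is Lyapunov stable and $T(x_0)<\infty$ for every $x_0$. We call it \emph{globally fixed-time stable} if, in addition, $\Tb:=\sup_{x_0}T(x_0)<\infty$.

\section{Main results}\label{sec.main}

The scaled system follows the trajectory of the original one with the clock $\rmd t=\rmd s/\sigma(y(s))$. Under~\eqref{eq.exp}, we therefore have, for $x_0\ne0$,
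\begin{equation}\label{eq.clock}
\norm{x(t)}\le M\norm{x_0},\qquad T(x_0)=\int_0^\infty\frac{\rmd s}{\sigma(y(s))}.
\end{equation}
Lemma~\ref{lemma.clock} verifies this together with existence and uniqueness of solutions, and its proof does not use the theorems. The first relation in~\eqref{eq.clock} gives Lyapunov stability, so the only task is to bound the integral.

\begin{theorem}\label{theorem.fin}
Suppose that $F$ is globally $L$-Lipschitz and that~\eqref{eq.dyn} is globally exponentially stable. Then the origin of~\eqref{eq.scaled} is globally finite-time stable, and
\begin{equation}\label{eq.fin}
T(x_0)\le\frac{2\kappa L^{\lambda_1}}{\eta_1\lambda_1}\,\norm{x_0}^{\lambda_1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $x_0\neq0$, so that $y$ never vanishes, by uniqueness. Define $r(s)>0$ by
\[
\kappa\,r(s)^2=\int_s^\infty\norm{y(u)}^2\,\rmd u.
\]
Then $r$ decreases to zero, $2\kappa rr'=-\norm{y}^2$, and $r\le\norm{y}$ by~\eqref{eq.tail}. Hence, for every real $q\le2$,
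\begin{equation}\label{eq.key}
\norm{y}^q\le r^{q-2}\norm{y}^2=-2\kappa\,r^{q-1}r'.
\end{equation}
Since $1/\sigma(y)\le L^{\lambda_1}\norm{y}^{\lambda_1}/\eta_1$ and $r(0)\le\norm{x_0}$, inserting~\eqref{eq.key} with $q=\lambda_1$ into~\eqref{eq.clock} gives
\[
T(x_0)\le\frac{2\kappa L^{\lambda_1}}{\eta_1}\int_0^{\norm{x_0}}r^{\lambda_1-1}\,\rmd r,
\]
which is~\eqref{eq.fin}.
\end{proof}

\begin{theorem}\label{theorem.fxd}
In the setting of Theorem~\ref{theorem.fin}, let $\eta_2>0$ and let $m,\beta>0$ satisfy
\begin{equation}\label{eq.growth}
\norm{F(x)}\ge m\norm{x}^\beta,\qquad x\in\R^n.
\end{equation}
Then the origin of~\eqref{eq.scaled} is globally fixed-time stable and, for every $R>0$,
\begin{equation}\label{eq.fxd}
\Tb\le2\kappa\left(\frac{L^{\lambda_1}R^{\lambda_1}}{\eta_1\lambda_1}+\frac{R^{-\beta\lambda_2}}{\eta_2m^{\lambda_2}\beta\lambda_2}\right).
\end{equation}
\end{theorem}

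\begin{proof}
Now we also have $1/\sigma(y)\le\norm{y}^{-\beta\lambda_2}/(\eta_2m^{\lambda_2})$. Use~\eqref{eq.key} with $q=\lambda_1$ where $r\le R$ and with $q=-\beta\lambda_2$ where $r>R$. This gives
\[
\frac{T(x_0)}{2\kappa}\le\int_0^R\frac{L^{\lambda_1}r^{\lambda_1-1}}{\eta_1}\,\rmd r+\int_R^\infty\frac{r^{-\beta\lambda_2-1}}{\eta_2m^{\lambda_2}}\,\rmd r
\]
for every $x_0$, which is~\eqref{eq.fxd}.
\end{proof}

\begin{remark}\label{remark.compare}
Take $\kappa=k_2/k_3$. For $\eta_2=0$, Theorem~\ref{theorem.fin} is exactly~\cite[Thm.~1]{ozajov24}. For $R=k_2^{-1/2}$, bound~\eqref{eq.fxd} reads
\begin{equation}\label{eq.derived}
\Tb\le\frac{2k_2^{1-\lambda_1/2}L^{\lambda_1}}{k_3\eta_1\lambda_1}+\frac{2k_2^{1+\beta\lambda_2/2}}{k_3\eta_2m^{\lambda_2}\beta\lambda_2},
\end{equation}
which is the estimate derived in the proof of~\cite[Thm.~2]{ozajov24}. The statement of that theorem displays
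\begin{equation}\label{eq.printed}
\Tb\le\frac{2k_2^{1+\beta\lambda_2/2}}{k_3}\left(\frac{2L^{\lambda_1}}{\eta_1\lambda_1}+\frac{1}{\eta_2m^{\lambda_2}\beta\lambda_2}\right).
\end{equation}
This follows from~\eqref{eq.derived} when $k_2\ge1$, a normalization that is tacitly used in~\cite{ozajov24} and can always be arranged by rescaling $V$. For small $k_2$, inequality~\eqref{eq.printed} is false; see Section~\ref{sec.ex}.
\end{remark}

\begin{remark}
If these particular constants are not required, even the substitution can be skipped. Let $s_*$ be the first time at which $\norm{y}\le1$. Applying~\eqref{eq.exp} between $s$ and $s_*$ gives
\begin{align*}
\norm{y(s)}&\le M\rme^{-\rho(s-s_*)}, && s\ge s_*,\\
1/\norm{y(s)}&\le M\rme^{-\rho(s_*-s)}, && 0\le s<s_*.
\end{align*}
By the two bounds on $1/\sigma$, the integrand in~\eqref{eq.clock} decays exponentially on both sides of $s_*$, and so
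\[
\Tb\le\frac{1}{\rho}\left(\frac{(LM)^{\lambda_1}}{\eta_1\lambda_1}+\frac{M^{\beta\lambda_2}}{\eta_2m^{\lambda_2}\beta\lambda_2}\right).
\]
\end{remark}

It remains to justify the change of time.

\begin{lemma}\label{lemma.clock}
Under the hypotheses of Theorem~\ref{theorem.fin}, system~\eqref{eq.scaled} has exactly one solution on $[0,\infty)$ for each $x_0$. It is zero if $x_0=0$ and satisfies~\eqref{eq.clock} otherwise.
\end{lemma}

\begin{proof}
By~\eqref{eq.exp}, $F$ vanishes only at the origin. For $x_0\ne0$, the solution $y$ never vanishes, so $1/\sigma(y(s))$ is positive and continuous. It is also integrable, being at most $(LM\norm{x_0}\rme^{-\rho s})^{\lambda_1}/\eta_1$. Thus
\[
\tau(s):=\int_0^s\frac{\rmd u}{\sigma(y(u))}
\]
maps $[0,\infty)$ diffeomorphically onto a bounded interval $[0,T)$. By the chain rule, $x=y\circ\tau^{-1}$ solves~\eqref{eq.scaled} on this interval. It is nonzero, bounded by $M\norm{x_0}$, and tends to zero as $t\to T$. Since $\lambda_1<1$, so does $\dot x=\sigma(x)F(x)$. Extending $x$ by zero therefore gives a solution on $[0,\infty)$ that satisfies~\eqref{eq.clock}.

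Away from the origin $\sigma F$ is locally Lipschitz, so every solution from $x_0$ agrees with this one on $[0,T]$. Finally, no solution leaves the origin. Otherwise, there would be $t_0<t_1$ with $x(t_0)=0$ and $x\ne0$ on $(t_0,t_1]$. The bound just proved, restarted at $t\in(t_0,t_1)$, gives $\norm{x(t_1)}\le M\norm{x(t)}$, and letting $t\downarrow t_0$ yields the contradiction $x(t_1)=0$.
\end{proof}

\section{Application to optimization}\label{sec.app}

To apply Theorem~\ref{theorem.fxd} to an algorithm, one shifts its equilibrium to the origin and checks~\eqref{eq.growth}. In~\cite{ozajov24}, this check is made by exhibiting a Lyapunov function with a Lipschitz gradient. The next result shows that it can be omitted.

\begin{corollary}\label{cor.auto}
Under the hypotheses of Theorem~\ref{theorem.fin}, condition~\eqref{eq.growth} holds with
\[
\beta=1,\qquad m=\frac{L}{2\left((2M)^{L/\rho}-1\right)}.
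\]
Hence the origin of~\eqref{eq.scaled} is globally fixed-time stable whenever $\eta_2>0$.
\end{corollary}

\begin{proof}
We have $\norm{y'}\le\norm{F(x_0)}+L\norm{y-x_0}$, so Gr\"onwall's inequality gives
\[
\norm{y(s)-x_0}\le\norm{F(x_0)}\,(\rme^{Ls}-1)/L.
\]
At $s=\ln(2M)/\rho$, the left side is at least $\norm{x_0}/2$ by~\eqref{eq.exp}. This proves~\eqref{eq.growth}, and Theorem~\ref{theorem.fxd} applies.
\end{proof}

In particular, the primal-dual flows based on the proximal augmented Lagrangian~\cite{dhikhojov19} and on the generalized Lagrangian~\cite{quli19} become fixed-time stable after scaling with $\eta_2>0$ whenever they are globally Lipschitz and globally exponentially stable. It does not matter how exponential stability was certified.

\section{An exactly solvable example}\label{sec.ex}

The gradient flow of $x^2/2$ on $\R$ has $F(x)=-x$, $y(s)=x_0\rme^{-s}$, and $L=m=\beta=1$. For any $\varepsilon>0$, the function $V(x)=\varepsilon x^2$ satisfies~\eqref{eq.lyap} with $(k_1,k_2,k_3)=(\varepsilon,\varepsilon,2\varepsilon)$, so we may take $\kappa=1/2$.

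\subsubsection{Finite-time scaling}
For $\eta_2=0$, formula~\eqref{eq.clock} gives $T(x_0)=|x_0|^{\lambda_1}/(\eta_1\lambda_1)$. Thus~\eqref{eq.fin} holds with equality.

\subsubsection{Fixed-time scaling}
For $\eta_1=\eta_2=1$ and $\lambda_1=\lambda_2=1/2$, formula~\eqref{eq.clock} gives
\[
T(x_0)=\int_0^{|x_0|}\frac{\rmd r}{\sqrt r\,(1+r)}=2\arctan\sqrt{|x_0|}.
\]
Hence $\Tb=\pi$, while~\eqref{eq.fxd} with $R=1$ gives $\Tb\le4$. The right side of~\eqref{eq.printed} is $6\varepsilon^{1/4}$, which equals $3<\pi$ for $\varepsilon=1/16$. Some normalization of $k_2$, as in Remark~\ref{remark.compare}, is therefore necessary for~\eqref{eq.printed}.

\section{Conclusion}\label{sec.conc}

The finite- and fixed-time theorems of~\cite{ozajov24} are estimates of a single integral along the unscaled trajectory, and they correspond to two choices of the exponent in~\eqref{eq.key}. The change of time that produces this integral also constructs the solution. A Lyapunov function, when one is available, serves only to supply a value of $\kappa$.

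\end{document}
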